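# A Short Proof that Greedy Heuristics Miss Small Loop Cutsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Stillman showed that two greedy heuristics for the loop cutset problem can return a quarter of the nodes of a planar belief network when two nodes suffice. We give a simpler proof, which compares no degrees and does not follow the choices the heuristics make. Our network consists of two nodes joined by parallel paths. Every small loop cutset contains both nodes, but the heuristics stop as soon as they take either one. The argument covers every rule for ranking candidates, and it raises the fraction from a quarter to asymptotically a third. We also give short, complete proofs of Stillman's other three theorems.

## 1 Introduction

### 1.1 Background and Motivation

The structure of a belief network is a directed acyclic graph. A *loop* is a cycle of the underlying undirected graph. The method of *conditioning* [Pearl, 1988] handles loops by running through all assignments to a suitable set of nodes. Its cost is exponential in the size of that set, so one wants the set to be small.

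A node *cuts* a loop if it lies on the loop and at most one of its parents does.[1] The sets suitable for conditioning are the *loop cutsets*: those in which every loop is cut by some member.

---

[1] Some authors ask only that the two arcs of the loop at that node do not both enter it [Becker and Geiger, 1994]. Every proof below is valid under either definition.

### 1.2 Earlier Work

In [Suermondt and Cooper, 1988], finding a smallest loop cutset is shown to be NP-hard, and a greedy heuristic $A_1$ is proposed. A refinement $A_2$ is introduced in [Stillman, 1990], along with four theorems. The principal one, Theorem 1, says that both heuristics can return a cutset of linear size when the optimum is 2. The proofs of the other three are deferred to a technical report [Stillman, 1989], which we have not seen.

Stillman's proof of Theorem 1 is the only earlier one we know. It attaches a chain of repeated blocks to a hub, adds a gadget that makes the hub ineligible, and then follows the heuristics along the chain by comparing degrees. Some such analysis is unavoidable on that graph, because taking a gadget node and then the hub would be both legal and optimal.

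In [Becker and Geiger, 1994], an algorithm with performance ratio 2 is given. Those authors also attribute the weaker experimental performance of $A_1$ and $A_2$ to their restrictions on which nodes may be selected.

### 1.3 Results to be Discussed

Our main contribution is a proof of Theorem 1 on a graph where *every* legal sequence of choices is bad. One use of the pigeonhole principle then replaces the analysis of the run. Section 2 recalls the heuristics. Section 3 gives this proof, followed by short proofs of Theorems 2, 3 and 4, in Stillman's numbering. The only outside result we use is the NP-hardness of vertex cover, and only for Theorem 4.

## 2 The Loop Cutset Heuristics

Both heuristics repeat the following round for as long as the graph has a loop. Degrees, parents and loops refer to the current graph.

**Step 1** Prune nodes that lie on no loop. Algorithm $A_1$ repeatedly deletes nodes of degree at most 1. Algorithm $A_2$ deletes every node that lies on no loop.

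**Step 2** Select an eligible node of highest degree, add it to the output, and delete it. For $A_1$, a node is eligible if it has at most one parent. For $A_2$, a node is eligible if it cuts every loop on which it lies.

Our results hold however ties are broken.

The output is a loop cutset. Indeed, the first node deleted from a given loop cannot have been pruned. It was therefore selected while the loop was present, and its eligibility implies that it cuts the loop.

## 3 Performance of the Heuristics

We begin with the main theorem.

**Theorem 1** *For every $n>0$ there is a planar directed acyclic graph with $3n+8$ nodes and $5n+10$ arcs whose smallest loop cutset has size 2, but on which $A_1$ and $A_2$ each return more than $n$ nodes.*

**Proof:** Join two nodes $u$ and $v$ by $n+2$ *short* paths and $n+2$ *long* paths,

$$u\to a_i\to v \qquad\text{and}\qquad u\leftarrow b_i\to c_i\leftarrow v \qquad (1\le i\le n+2).$$

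The paths can be drawn side by side, so the graph is planar. Every arc goes forward in the order $b,u,a,v,c$, so it is acyclic. Its loops are the unions of two of the paths. A loop containing a short path is cut by $u$, and a loop containing a long path is cut by $v$. Thus $\{u,v\}$ is a loop cutset.

*Every loop cutset $S$ with at most $n$ nodes contains both $u$ and $v$.* Such a set misses the interiors of two short paths. These form a loop that $v$ does not cut, so $u\in S$. It also misses the interiors of two long paths. These form a loop that $u$ does not cut, so $v\in S$. In particular, the optimum is 2.

*Neither heuristic returns both $u$ and $v$*, since deleting either one leaves no loop and ends the run. Hence each returns more than $n$ nodes. □

```
      ┌───────→ a_i ────────┐
      │                     ↓
      u                     v
      ↑                     │
      └── b_i ──→ c_i ←─────┘
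```

Figure 1: One short path and one long path. The graph has $n+2$ of each.

In terms of the number of nodes $N=3n+8$, the output has size at least $n+1=(N-5)/3\ge\lfloor N/4\rfloor$. So we recover Stillman's bound, including its constant.

The proof never uses the preference for high degree. The bound therefore persists if eligible nodes are ranked by their numbers of values, at random, or by exhaustive lookahead. It also persists if redundant nodes are afterwards removed from the output.

The next two theorems show that neither heuristic dominates the other. Both use Stillman's device of making a useful hub ineligible by giving it two parents.

**Theorem 2** *For every $n>0$ there is a planar directed acyclic graph with $4n+3$ nodes and $6n+2$ arcs whose smallest loop cutset has size 1, on which $A_2$ is optimal and $A_1$ returns at least $n$ nodes.*

**Proof:** Take arcs $p_1\to v$ and $p_2\to v$. For $j=1,2$, add $n$ paths $p_j\leftarrow b\to c\leftarrow v$, each with its own nodes $b$ and $c$. The graph consists of two bundles of parallel paths that share only $v$, so it is planar. The order $b,p,v,c$ shows that it is acyclic.

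Every loop lies in one bundle and passes through $v$, which has just one parent in that bundle. So $\{v\}$ is a smallest loop cutset, and $v$ is eligible for $A_2$. Nothing is pruned in the first round and $v$ has strictly the highest degree, so $A_2$ returns $\{v\}$.

Suppose that $A_1$ begins a round with at least two of the added paths intact in each bundle. These paths lie on loops and survive Step 1. Each of $p_1,p_2,v$ then has at least two parents, so Step 2 selects some other node and breaks at most one path. After $n-1$ rounds, each bundle therefore still has an intact added path. It forms a loop with the arc $p_j\to v$, which forces an $n$th selection. □

In Stillman's version of the next theorem, $A_1$ may exceed the optimum by 2. In our example it attains the optimum. The use of decoy nodes of degree 3 comes from his proof of Theorem 1.

**Theorem 3** *For every $n>0$ there is a planar directed acyclic graph with $3n+14$ nodes and $5n+18$ arcs whose smallest loop cutset has size 4, on which $A_1$ is optimal and $A_2$ returns $n+4$ nodes.*

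**Proof:** Write $T(x,y,z)$ for the triangle with arcs $x\to y$, $x\to z$ and $y\to z$. Take the union of

- the triangle $T(s,t,u)$;
- for $0\le i\le n$, the triangles $T(u,x_i,y_i)$ and $T(u,x_i,z_i)$, which share the arc $u\to x_i$;
- for $j=1,2$, a path $s\to w_j\to r_j$ and a triangle $T(r_j,r_j',r_j'')$.

Each biconnected block is planar and acyclic, and hence so is the graph. No node cuts two of the four loops $T(s,t,u)$, $T(u,x_0,y_0)$ and $T(r_j,r'_j,r''_j)$, $j=1,2$. So the optimum is at least 4.

Algorithm $A_1$ initially prunes nothing. The node $u$ is ineligible, $s$ has degree 4, and all other nodes have degree at most 3, so $s$ is selected. Once $t,w_1,w_2$ are pruned, $u$ has no parent and strictly the highest degree, so it is selected next. Only the triangles at $r_1$ and $r_2$ survive pruning, and each costs one node. Thus $A_1$ returns 4 nodes, which is optimal.

Algorithm $A_2$ begins by pruning $w_1$ and $w_2$. Now $u$ is ineligible because of $T(s,t,u)$, each $x_i$ is eligible with degree 3, and all other nodes have degree 2. So some $x_i$ is selected, after which only $y_i$ and $z_i$ are pruned. This repeats until all $n+1$ nodes $x_i$ are gone. Three disjoint triangles remain, and each costs one more node. □

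The last theorem concerns arbitrary algorithms. We include a proof for completeness and claim no novelty for it. It combines the reduction of [Suermondt and Cooper, 1988] with the standard technique of taking disjoint copies [Garey and Johnson, 1979, Chapter 6]. A *vertex cover* of an undirected graph $G$ is a set of vertices meeting every edge. Computing its minimum size $\tau(G)$ is NP-hard [Karp, 1972].

**Theorem 4** *Unless $P=NP$, there is no constant $k$ for which a polynomial time algorithm finds, in every directed acyclic graph, a loop cutset at most $k$ nodes larger than the smallest.*

**Proof:** Suppose there is such an algorithm, with $k$ a nonnegative integer. Given $G$, let $H$ consist of $k+1$ disjoint copies of $G$. Replace each edge $xy$ of $H$ by two new nodes, each with parents $x$ and $y$. This gives a directed acyclic graph $D$.

Every loop of $D$ passes through a new node and both its parents, and the old nodes have no parents. So every vertex cover of $H$ is a loop cutset of $D$. Conversely, the four-node loop that replaces $xy$ is cut only by $x$ and $y$, so every loop cutset contains a vertex cover of $H$.

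The optimum for $D$ is therefore $(k+1)\tau(G)$. If the algorithm returns $m$ nodes on $D$, then $\tau(G)=\lfloor m/(k+1)\rfloor$. This computes $\tau(G)$ in polynomial time, so $P=NP$. □

## 4 Conclusions and Future Work

The proof of Theorem 1 isolates one cause of failure: a node can lie on every loop without cutting every loop. Two such nodes may form a loop cutset together, yet a procedure that deletes each selected node and stops when no loop remains cannot select both. No change to the ranking of candidates repairs this. The algorithm of [Becker and Geiger, 1994] escapes the argument because it splits each node in two and deletes only the half that carries the outgoing arcs.

We have not determined whether one third is the largest fraction of the nodes that can be forced, under every ranking rule, on graphs whose optimum is 2.
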